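# Enforcement of Part-Whole Relationships Without Eigenvalues

Claude

*Autonomous unpublished manuscript*

## Abstract

A recurrent network can use a detected whole to suppress parts that do not belong to it. Jain, Zhigulin, and Seung proved that this happens at every stable steady state of their symmetric two-layer rectifying network, provided that the synaptic strengths satisfy $\sigma^2+\beta^2+\gamma^2+2\sigma\beta\gamma>1$. Their proof combines the theory of permitted and forbidden sets with the Routh-Hurwitz theorem. We give a self-contained proof that needs neither. The inequality says that a quadratic in one variable has positive discriminant, and this yields a perturbation that lowers the energy. Two time derivatives then show that the perturbed network escapes. The argument assumes only Lyapunov stability, and it covers steady states at which some neurons are exactly at threshold.

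If parts and wholes are connected in both directions, recognition of a whole can change which parts are perceived. Jain, Zhigulin, and Seung [5] studied this effect in a symmetric version of the interactive activation model [7]. Their central result, Theorem 2 of [5], is a condition for *enforcement*: once a whole is detected, no part outside it can be stably active, however strongly the stimulus drives that part.

The original proof has three ingredients. The Routh-Hurwitz theorem, applied to a cubic, shows that a certain three-neuron circuit has an unstable eigenvalue. The nesting property, a consequence of Cauchy's interlacing theorem, transfers the instability to every larger set of neurons. Finally, the eigenvalue criterion for permitted sets turns this fact about matrices into a fact about the nonlinear dynamics. The last two ingredients are quoted from the theory of Hahnloser, Seung, and Slotine [4], which is reviewed and extended in [3].

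In this paper, we replace the cubic by a quadratic, and the quoted theory by two differential inequalities. The entire proof is in Sections A.1 and A.2 of the Appendix. It uses no eigenvalues, linearization theorem, or convergence theorem.

# 1 Network model

We use the model of [5]. Neurons $P_i$ detect parts and neurons $W_a$ detect wholes. Let $\xi_i^a=1$ when part $i$ belongs to whole $a$, and $\xi_i^a=0$ when it does not. With $[z]^+=\max\{z,0\}$, the activities obey

$$\dot W_a+W_a=\Big[\gamma\sum_i \xi_i^aP_i-\sigma\sum_i(1-\xi_i^a)P_i-\alpha\sum_{b\ne a}W_b\Big]^+,\tag{1}$$

$$\dot P_i+P_i=\Big[\gamma\sum_a \xi_i^aW_a-\sigma\sum_a(1-\xi_i^a)W_a-\beta\sum_{j\ne i}P_j+B_i\Big]^+.\tag{2}$$

Throughout, the strengths $\alpha,\beta,\gamma,\sigma$ are nonnegative, and the inputs $B_i$ are arbitrary real constants. The right-hand sides are globally Lipschitz, so solutions exist for all time. They are also nonnegative, so activities that start nonnegative remain so.

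A neuron is *active* when its activity is positive. A steady state is *stable* if, for every ball around it, all nonnegative trajectories that start close enough remain in that ball. This is Lyapunov stability, so our conclusions apply in particular to asymptotically stable states.

# 2 Enforcement as competition between two parts

The enforcement condition of [5] is

$$\sigma^2+\beta^2+\gamma^2+2\sigma\beta\gamma>1.\tag{3}$$

When it holds, every part that is active at a stable steady state belongs to every active whole (Theorem 1). We explain the idea here and leave the proof to the Appendix.

Inequality (3) can be rearranged as

$$(\beta+\sigma\gamma)^2>(1-\gamma^2)(1-\sigma^2).\tag{4}$$

Consider an active whole and two active parts, one inside the whole and one outside. Let the W-neuron follow its input. The parts then inhibit each other with strength $\beta$ directly, and with strength $\sigma\gamma$ through the W-neuron. Each part also supports itself through the W-neuron, which lowers their decay rates from $1$ to $1-\gamma^2$ and $1-\sigma^2$. Inequality (4) says that mutual inhibition outweighs decay, as in a winner-take-all circuit of two neurons.

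It remains to show that the other neurons cannot stabilize this competition. After a suitable perturbation, the energy of the network is below its value at the steady state, and it can never rise again. Near the steady state, the squared distance from it grows at a rate at least proportional to this energy deficit. So the network cannot remain nearby.

# 3 Completion as a consequence of enforcement

Suppose that (3) holds and that $\alpha>1$. At a stable steady state with a detected whole, the only active neurons are then that W-neuron and some of its own parts. If in addition $\gamma>\sqrt\beta$, every part of the whole with $B_i\ge0$ is active, so missing parts are filled in. The short proof is in Section A.3.

The completion theorem of [5] does not list enforcement among its hypotheses, but its proof takes the outside parts to be silent. Some such assumption is needed. Take $\xi=\{(1,1,0),(0,1,1)\}$, $\alpha=2$, $\beta=1/5$, $\gamma=1/2$, $\sigma=0$, and $B=(19,0,24)$. Then $P=(20,0,20)$, $W=(10,0)$ is a steady state at which the second part is missing, although $\gamma>\sqrt\beta$.

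# 4 Example: a neuron at threshold

Keep the same $\xi$, and set $\alpha=2$, $\beta=\gamma=3/4$, and $\sigma=0$, so that (3) holds. For the stimulus $B=(23,23,36)$ there is a steady state

$$P=(8,8,24),\qquad W=(12,0).$$

The first whole is detected, yet the third part is active. The net input to $W_2$ is exactly zero. The dynamics is therefore not differentiable at this state, and an arbitrarily small perturbation can switch $W_2$ on. The usual principle of linearized instability does not apply directly.

Our proof needs no extra step here. It perturbs $(P_1,P_3,W_1)$ by a small multiple of $(4,-3,3)$. This lowers the energy, and the network escapes whether or not $W_2$ switches on.

# 5 Discussion

The algebra in [5] can be shortened in a routine way, by replacing the Routh-Hurwitz test with the sign of a $3\times3$ determinant. Determinant tests for permitted sets are developed much further by Curto, Degeratu, and Itskov [3]. That shortcut still relies on the theorem that connects submatrices to the stability of the rectified dynamics. The main saving in our proof is that this connection is made directly, in a few lines. Nesting is not needed either, because the three-neuron perturbation is applied to the full network from the start.

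The statement of Lemma 1 below is not new. It is the necessity half of the permitted set criterion [4], in the version quoted in [5], written for quadratic forms. The ingredients of our proof also have precedents. Our $E$ is the Lyapunov function of [4, 5], shifted and doubled. The use of a componentwise minimum is standard in linear complementarity. Deducing growth of a squared norm from negative energy is a classical device, used by Levine [6] for parabolic equations and related to Chetaev's instability theorem [2]. For gradient flows of analytic functions, Absil and Kurdyka [1] showed that the stable equilibria are exactly the local minima.

What we add is the observation that, near a steady state, rectification changes the derivative of the squared distance only by a term of favorable sign. The classical device therefore applies without any need to track which neurons cross threshold.

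# A Appendix: Energy and escape

Collect all activities in a vector $x\ge0$. Equations (1) and (2) take the form $\dot x+x=[Jx+b]^+$, with $J$ symmetric. Put $A=I-J$ and $g=Ax-b$. Then

$$\dot x=[x-g]^+-x=-\min(x,g),\tag{5}$$

where the minimum is componentwise. At a steady state $x^*$ we have $\min(x^*,g^*)=0$. Thus $g^*\ge0$, and $g^*$ vanishes on the active neurons.

## A.1 Escape from a steady state

**Lemma 1.** *Let $x^*$ be a steady state of (5), with $A$ symmetric. If $v\cdot Av<0$ for some vector $v$ supported on the active neurons, then $x^*$ is not stable.*

*Proof.* Each neuron $k$ that is active at $x^*$ has $g_k^*=0<x_k^*$. Choose a ball around $x^*$ on which $g_k<x_k$ for all these $k$. If $x^*$ is stable, then for small $\varepsilon>0$ the trajectory from $x(0)=x^*+\varepsilon v\ge0$ stays in this ball. Define

$$u=x-x^*,\qquad E=u\cdot(g+g^*)=u\cdot Au+2u\cdot g^*.$$

Since $v\cdot g^*=0$, we have $E(0)=\varepsilon^2\,v\cdot Av<0$. By the symmetry of $A$, and because $x\ge0$,

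$$\dot E=2g\cdot\dot x=-2\sum_k g_k\min(x_k,g_k)\le0.\tag{6}$$

If $k$ is active at $x^*$, then $\dot u_k=-g_k$. If it is not, then $u_k=x_k\ge0$ and $\dot u_k\ge-g_k$. In both cases $u_k\dot u_k\ge-u_kg_k$. Since also $u\cdot g^*=x\cdot g^*\ge0$,

$$\frac12\frac{d}{dt}|u|^2\ \ge\ -u\cdot g\ \ge\ -E\ \ge\ -E(0)\ >\ 0.\tag{7}$$

So $|u|^2$ grows at least linearly in time, and the trajectory leaves the ball. This is a contradiction. $\square$

## A.2 Suppression of parts outside the whole

The following is Theorem 2 of [5]. The hypothesis $\beta>0$ made there is not needed.

**Theorem 1.** *Let $\alpha,\beta,\gamma,\sigma\ge0$ satisfy $\sigma^2+\beta^2+\gamma^2+2\sigma\beta\gamma>1$. At any stable steady state of (1) and (2), if $W_a>0$ and $\xi_j^a=0$, then $P_j=0$.*

*Proof.* Suppose that $P_j>0$. Only the first sum in (1) can excite $W_a$, so some $P_i$ with $\xi_i^a=1$ is also active. Let $v$ have entries $1$, $s$, and $w$ at $P_i$, $P_j$, and $W_a$, and zeros elsewhere. Then

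$$v\cdot Av=1+s^2+2\beta s+w^2-2w(\gamma-\sigma s).$$

Choosing $w=\gamma-\sigma s$ gives

$$v\cdot Av=(1-\sigma^2)s^2+2(\beta+\sigma\gamma)s+(1-\gamma^2).\tag{8}$$

The discriminant of this polynomial is $4(\sigma^2+\beta^2+\gamma^2+2\sigma\beta\gamma-1)>0$. It therefore has a simple real root, even if its leading coefficient vanishes, and is negative for some $s$. By Lemma 1, the steady state is not stable. $\square$

## A.3 Winner-take-all and filling in

This section is not needed for Theorem 1. It supplies the proofs for Section 3.

If two W-neurons are active at a steady state, let $v$ equal $1$ on one, $-1$ on the other, and $0$ elsewhere. Then $v\cdot Av=2(1-\alpha)$. By Lemma 1, at most one W-neuron is active at a stable steady state when $\alpha>1$, as found in [5].

**Theorem 2.** *Suppose that (3) holds, $\alpha>1$, and $\gamma>\sqrt\beta$. If $W_a>0$ at a stable steady state, then $P_i>0$ for every $i$ with $\xi_i^a=1$ and $B_i\ge0$.*

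*Proof.* No other W-neuron is active, and by Theorem 1 no part outside $a$ is active. Hence (1) gives $W_a=\gamma P_{tot}$, where $P_{tot}=\sum_jP_j>0$. If $P_i$ were zero, its net input in (2) would be $(\gamma^2-\beta)P_{tot}+B_i>0$, which is impossible at a steady state. $\square$
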